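# Learning the Blackwell winner: Sharp minimax rates for every symmetric norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $d$ objects are compared along $k$ criteria, the Blackwell winner is the distribution over objects whose worst-case score vector lies closest to a convex target set. The known bounds on learning it from $n$ random comparisons differ by a logarithmic factor, and the non-asymptotic lower bound covers only the $\ell_\infty$ norm with $n\gtrsim d^4k$. We determine the minimax risk for the hardest target set, up to universal constants, for all $(n,d,k)$ and every symmetric norm. The plug-in estimator attains this risk, and one polytope, depending only on $k$, is least favorable in all cases. We also show that choosing comparisons actively saves a factor of order $d$ in sample size. For each fixed $\ell_q$ norm with $q<\infty$, we prove that the resulting rate is optimal once $n\ge d^2k$.

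## 1 Introduction

Pairwise comparisons are a standard way to ask people what they want, and the answers need not agree with any ranking. The von Neumann winner [DHS+15] handles cycles by randomizing: it is a distribution over objects that no object beats on average. With several criteria, such a distribution may not exist for all criteria at once. Bhatia, Pananjady, Bartlett, Dragan and Wainwright [BPB+20] therefore introduced the *Blackwell winner*, which minimizes the worst-case distance from its vector of winning probabilities to a target set $S$.

Their main statistical result concerns $n$ uniformly sampled comparisons and the $\ell_\infty$ distance. It states that

$$
c\sqrt{\frac{d^2k}{n}}\ \le\ \text{minimax risk}\ \le\ C\sqrt{\frac{d^2k\log(dk)}{n}}. \tag{1}
$$

The upper bound holds for the plug-in estimator and every convex target set. The lower bound holds for $S_0=[1/2,1]^k$ when $d\ge4$, $k\ge2$ and $n\gtrsim d^4k$. They leave open how to weaken this sample size condition, and what happens when comparisons are chosen actively.

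**Should the plug-in estimator be optimal?** To find a winner, one needs the distances of score vectors from $S$, and not the vectors themselves. Such functionals are often easier to estimate than the underlying parameter. For the $\ell_1$ distance to a point, polynomial approximation beats plug-in estimation by a factor that grows with the dimension [CL11, JHW18]. One might expect a similar gain here. We show that no gain is possible uniformly over target sets, in any symmetric norm.

**Contributions:** The table lists our rates for the hardest target set. The symbol $\asymp$ means matching bounds up to universal constants, and $\asymp_q$ allows constants depending on $q$. The first three rates hold for all $n\ge1$, $d\ge2$ and $k\ge1$.

| Setting | Bhatia et al. | This paper |
|---|---|---|
| Passive, $\ell_\infty$ | bounds (1) | $\asymp\min\{1,\sqrt{d^2k\log(dk)/n}\}$ |
| Passive, $\ell_1$ | $\lesssim k\sqrt{d^2k\log(dk)/n}$ | $\asymp k\min\{1,\sqrt{d^2(k+\log d)/n}\}$ |
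| Passive, any symmetric norm | perturbation bound for $\ell_q$ | $\asymp\psi(m)$, defined in (4) |
| Active, $\ell_q$ with $q<\infty$, $n\ge d^2k$ | open | $\asymp_q\sqrt{dk/n}\,\big(k^{1/q}+k^{(1/q-1/2)_+}\sqrt{\log d}\big)$ |

Section 3 recalls the framework and Section 4 states the results. All proofs are in the appendices.

## 2 Related work

**Winners from pairwise comparisons.** The closest work is [BPB+20], whose model and error metric we adopt. Our passive upper bound starts from their perturbation inequality, which extends one of Dudík et al. [DHS+15]. More recent work studies an entropy-regularized Blackwell winner for language models [ZZG+26] and lotteries that are robust to population shifts [KWH+26]. We know of no later improvement of (1).

**Estimation of non-smooth functionals.** Our lower bounds compare two mixtures by the second moment method [IS03]. Lepski, Nemirovski and Spokoiny [LNS99] and Cai and Low [CL11] use product priors with matching moments. We instead match moments using two cosets of a linear code. That noise hides a sufficiently large code is the soft-covering phenomenon [HV93]. Feldman [Fel16] used codes to build hard convex functions for a different purpose. Our construction combines codes at many sparsity levels in one target set.

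**Games and adaptive sampling.** Solving games with multiplicative weights and sampled payoffs goes back to [GK95, FS99], and Dudík et al. [DHS+15] learn von Neumann winners by self-play. For $(S_0,\ell_\infty)$ the problem is a $d\times dk$ matrix game, so our active upper bound is standard in that case. Its content lies in general sets and norms. Our active lower bounds use two known ideas. Finding all $s$ signals in a sparse vector costs a factor $\log s$ even with sequential sampling [MN14]. Noisy queries can be simulated with fewer exact ones [BB20, CKM+23].

## 3 Framework for preference learning along multiple criteria

Throughout, $d\ge2$ and $k\ge1$. The letters $c,C$ denote positive universal constants that may change from line to line. We write $\mathbf 1_F$ for the indicator vector of $F\subseteq[k]$, and $\mathbf 1=\mathbf 1_{[k]}$. For a vector $x$, its negative part is $x_-\ge0$ and its $j$-th largest absolute coordinate is $|x|_{(j)}$.

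### 3.1 Probabilistic model for comparisons

A preference tensor $\mathbf P$ assigns to objects $a,i\in[d]$ a score vector $\mathbf P(a,i)\in[0,1]^k$, with $\mathbf P(a,i)+\mathbf P(i,a)=\mathbf 1$. Its $j$-th coordinate is the probability that $a$ beats $i$ along criterion $j$. For $\pi$ in the simplex $\Delta_d$, put $\mathbf P(\pi,i)=\sum_a\pi_a\mathbf P(a,i)$.

### 3.2 Blackwell winner

A set $S\subseteq[0,1]^k$ is *valid* if it is nonempty, closed, convex and upward closed within the cube. A norm is *symmetric* if it is invariant under permutations and sign changes of coordinates. Fix such a norm, let $\rho(z,S)=\min_{z'\in S}\|z-z'\|$, and define

$$
v(\pi;\mathbf P)=\max_{i\in[d]}\rho(\mathbf P(\pi,i),S).
$$

By convexity, allowing randomized opponents does not change this value. A Blackwell winner $\pi^*$ is a minimizer of $v(\cdot\,;\mathbf P)$.

Let $W=\{w\ge0:\|w\|_*\le1\}$, where $\|\cdot\|_*$ is the dual norm, and let $h(w)=\min_{z\in S}\langle w,z\rangle$. Clipping coordinates at $1$ shows that $\rho(z,S)=\rho(z,S+\mathbb R_+^k)$ for $z\in[0,1]^k$. Convex duality then gives

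$$
\rho(z,S)=\max_{w\in W}\{h(w)-\langle w,z\rangle\}. \tag{2}
$$

**Example: Ordered weights.** Every $\ell_q$ norm is symmetric. So is $\sum_j\lambda_j|x|_{(j)}$ for weights $\lambda_1\ge\dots\ge\lambda_k\ge0$ with $\lambda_1>0$. These ordered weighted aggregates [Yag88] include the total shortfall on the $s$ worst criteria. ♣

**Example: Groups of criteria.** For a family $\mathcal F$ of nonempty subsets of $[k]$, the valid set

$$
S_{\mathcal F}=\Big\{z\in[0,1]^k:\ \frac1{|F|}\sum_{j\in F}z_j\ge\frac12\ \text{ for all }F\in\mathcal F\Big\} \tag{3}
$$

asks for at least a tie, on average, within each group. The family of all singletons gives $S_0$. Our least favorable set also has this form. ♣

## 4 Statistical guarantees

### 4.1 Observation models and evaluation metrics

A *cell* is a triple $(a,i,j)$ with $a<i$, so there are $N=k\binom d2$ cells. A query to a cell returns an independent Bernoulli variable with mean $\mathbf P(a,i)_j$. In the *passive* model, $n$ cells are drawn uniformly with replacement. In the *active* model, the learner chooses each of its $n$ queries using past answers. The error and the passive minimax risk are

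$$
\Delta_{\mathbf P}(\pi)=v(\pi;\mathbf P)-v(\pi^*;\mathbf P),\qquad
\mathfrak M(S,\|\cdot\|)=\inf_{\hat\pi}\sup_{\mathbf P}\mathbb E\,\Delta_{\mathbf P}(\hat\pi).
$$

We write $\mathfrak M^{\rm act}$ for the active minimax risk. For $m,u>0$, define $\tau(m)\in\mathbb R^k$ by $\tau_j(m)=\min\{1,\sqrt{\log(ek/j)/m}\}$, and set

$$
\alpha(m)=\|\tau(m)\|,\qquad
\beta(u)=\max_{\|x\|_\infty\le1,\ \|x\|_2^2\le u}\|x\|,\qquad
\psi(m)=\alpha(m)+\beta\Big(\frac{\log d}{m}\Big). \tag{4}
$$

The term $\alpha$ measures the typical noise in one score vector. The term $\beta$ accounts for the worst pair of objects. In the passive model we take $m=n/N$, the mean number of samples per cell.

### 4.2 Upper bounds on the error of the plug-in estimator

Let $\widehat{\mathbf P}$ be the preference tensor of sample means, with an arbitrary value in $[0,1]$ in each unobserved cell. The plug-in estimator $\hat\pi_{\rm plug}$ is any minimizer of $v(\cdot\,;\widehat{\mathbf P})$.

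**Theorem 1.** *For every symmetric norm, valid set $S$, tensor $\mathbf P$, sample size $n\ge1$ and $\delta\in(0,1)$,*

$$
\Delta_{\mathbf P}(\hat\pi_{\rm plug})\le14\Big\{\alpha(m)+\beta\Big(\frac{\log(d/\delta)}m\Big)\Big\}
$$

*with probability at least $1-\delta$. Moreover, $\mathbb E\,\Delta_{\mathbf P}(\hat\pi_{\rm plug})\le C\psi(m)$.*

For $\ell_\infty$ this recovers the upper bound in (1). For $\ell_1$ it removes the logarithm from the bound of [BPB+20] whenever $k\ge\log d$.

### 4.3 Information-theoretic lower bounds

Our main result shows that the rate in Theorem 1 cannot be improved for any symmetric norm or sample size.

**Theorem 2.** *(a) For each $k$ there is a valid polytope $S^\star\subseteq[0,1]^k$ such that, for all $n\ge1$, all $d\ge2$ and every symmetric norm,*

$$
\mathfrak M(S^\star,\|\cdot\|)\ge c\,\psi(m).
$$

*Consequently $\sup_S\mathfrak M(S,\|\cdot\|)\asymp\psi(m)$, where the supremum is over valid sets.*

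*(b) For all $n\ge1$, $d\ge2$ and $k\ge1$,*

$$
\mathfrak M(S_0,\|\cdot\|_\infty)\ge\frac1{230}\min\Big\{1,\sqrt{\frac{d^2k\log(dk)}n}\Big\}.
$$

Part (b) removes the condition $n\gtrsim d^4k$ from [BPB+20, Theorem 2] and supplies the missing logarithm. In part (a), neither the set nor the constant depends on the norm. That constant is very small, and we have not tried to optimize it.

The rate is explicit for $\ell_q$ norms. Write $\bar q=\min\{q,\log(ek)\}$.

**Corollary 1.** *Let $u=d^2k\log(d)/n$. With constants independent of $q$,*

$$
\sup_S\mathfrak M(S,\|\cdot\|_q)\asymp
\begin{cases}
k^{1/q}\min\big\{1,\sqrt{d^2(k+\log d)/n}\big\},&1\le q\le2,\\[1mm]
k^{1/q}\min\big\{1,\sqrt{\bar q\,d^2k/n}\big\}+\min\{u^{1/2},u^{1/q},k^{1/q}\},&2\le q\le\infty.
\end{cases}
$$

Bhatia et al. also give a set-dependent lower bound, for large $n$ and for polytopes satisfying a trade-off assumption. The next bound needs none of these conditions.

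**Proposition 1.** *Let $S$ be valid, and let $w$ attain the maximum in (2) at $z=\frac12\mathbf 1$. Then, for all $n\ge1$,*

$$
\mathfrak M(S,\|\cdot\|)\ge\frac1{20}\max\Big\{\langle w,x\rangle:\ x\in[0,1]^k,\ \|x\|_2^2\le\frac{\log d}m\Big\}.
$$

One can take $\|w\|_*=1$ unless $\frac12\mathbf 1$ is an interior point of $S$. When $m\ge\log d$, the bound equals $\frac1{20}\|w\|_2\sqrt{(\log d)/m}$.

### 4.4 Actively chosen comparisons

In the active model, the role of $m$ is played by $\bar m=n/(dk)$.

**Theorem 3.** *For every symmetric norm, valid set $S$ and $n\ge1$, we have $\mathfrak M^{\rm act}(S,\|\cdot\|)\le C\psi(\bar m)$.*

Thus $n$ active comparisons achieve the worst-case rate of $n(d-1)/2$ passive ones. For the lower bound, let $\Gamma=\max_{s\in[k]}\|\mathbf 1_{[s]}\|/\sqrt s$.

**Theorem 4.** *For every symmetric norm and all $n\ge2dk$:*

*(a) $\mathfrak M^{\rm act}(S,\|\cdot\|)\ge c\,\Gamma\sqrt{\log(\min\{d,\bar m\})/\bar m}$ for both $S=S_0$ and $S=S^\star$;*

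*(b) $\mathfrak M^{\rm act}(S^\star,\|\cdot\|)\ge c\,\|\mathbf 1\|/\sqrt{\bar m}$.*

For $\ell_q$ we have $\Gamma=k^{(1/q-1/2)_+}$. When $n\ge d^2k$, the two theorems and the computation in Appendix B.3 give

$$
c\sqrt{\frac{dk}n}\big(k^{1/q}+\Gamma\sqrt{\log d}\big)\le\sup_S\mathfrak M^{\rm act}(S,\|\cdot\|_q)\le C\sqrt{\frac{dk}n}\big(k^{1/q}\sqrt{\bar q}+\Gamma\sqrt{\log d}\big). \tag{5}
$$

The two sides match for each fixed $q<\infty$, and for $q=\infty$ when $k$ is polynomial in $d$. Taking $k=1$ shows that the active minimax risk for the von Neumann winner is of order $\sqrt{d\log(d)/n}$ when $n\ge d^2$.

## 5 Discussion and future work

We have determined the worst-case passive risk for every symmetric norm and shown that the plug-in estimator attains it. Three questions remain.

First, our active bounds do not match in every regime. A factor of up to $\sqrt{\bar q}$ remains in (5), and further gaps remain for other norms and smaller $n$.

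Second, $S^\star$ is defined by exponentially many inequalities, and simpler sets may admit better estimators. We do not determine the passive rate for $S_0$ with $q<\infty$.

Third, norms that are not symmetric appear to require a target set tailored to the norm.

# Appendices

## A Preliminaries

**Symmetric norms.** We use three standard properties.

- (N1) If $|x|_{(j)}\le|y|_{(j)}$ for all $j$, then $\|x\|\le\|y\|$.
- (N2) Replacing the coordinates in a set by their average does not increase the norm.
- (N3) Keeping only the $s$ largest absolute coordinates reduces the norm by a factor of at most $\lceil k/s\rceil$.

The first two follow from convexity and invariance. The third follows by splitting the sorted vector into pieces of length $s$. The definitions also give, for $\lambda\ge1$,

$$
\alpha(m/\lambda)\le\sqrt\lambda\,\alpha(m),\qquad\beta(\lambda u)\le\sqrt\lambda\,\beta(u). \tag{6}
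$$

**Sub-Gaussian vectors.** Suppose $\mathbb Ee^{\langle y,X\rangle}\le e^{\sigma^2\|y\|_2^2/2}$ for all $y\in\mathbb R^p$. Integrating over $y\sim\mathcal N(0,2\lambda I)$ gives

$$
\mathbb Ee^{\lambda\|X\|_2^2}\le(1-2\lambda\sigma^2)^{-p/2}\qquad\text{for }0\le2\lambda\sigma^2<1. \tag{7}
$$

**Star tensors.** Call $\mathbf A(a,i)=\mathbf P(a,i)-\frac12\mathbf 1$ the *margin*, and put $f(z)=\rho(\frac12\mathbf 1+z,S)$. Given $\theta_2,\dots,\theta_d\in[-\frac14,\frac14]^k$, the *star tensor* has $\mathbf A(1,i)=\theta_i$ and zero margins among the objects $2,\dots,d$. It satisfies

$$
\mathbf A(\pi,1)=-\sum_{i\ge2}\pi_i\theta_i,\qquad\mathbf A(\pi,i)=\pi_1\theta_i\quad(i\ge2). \tag{8}
$$

We write $\mathbf e_a$ for the point mass on object $a$.

**Two priors.** Let two priors on tensors induce laws $Q_0,Q_1$ for the data of a procedure, in either sampling model. Suppose that $\Delta_{\mathbf P}(\pi)\ge\ell_\nu(\pi)\ge0$ under prior $\nu$, and that $\ell_0+\ell_1\ge\gamma$ everywhere. Integrating against $\min(dQ_0,dQ_1)$ gives Le Cam's bound

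$$
\sup_{\mathbf P}\mathbb E\,\Delta_{\mathbf P}(\hat\pi)\ge\frac\gamma2\big(1-\mathrm{TV}(Q_0,Q_1)\big). \tag{9}
$$

**Sign flips.** In the passive model, fix a reference tensor with margin $A_\eta\in[-\frac14,\frac14]$ in each cell $\eta$. Let $L_U$ be the likelihood ratio for the tensor in which the margins in a set $U$ of cells change sign. By independence of the samples, under the reference law,

$$
\mathbb E[L_UL_{U'}]=\Big(1+\frac1N\sum_{\eta\in U\cap U'}\chi_\eta\Big)^n,\qquad\chi_\eta=\frac{4A_\eta^2}{1/4-A_\eta^2}\le22A_\eta^2. \tag{10}
$$

Now flip one of $R$ disjoint sets $U_1,\dots,U_R$, chosen uniformly, and suppose that

$$
22m\sum_{\eta\in U_r}A_\eta^2\le\log(1+R)\quad\text{for every }r. \tag{11}
$$

The $\chi^2$-divergence of this mixture from the reference law is $R^{-2}\sum_r(\mathbb EL_{U_r}^2-1)\le1$. Their total variation distance is therefore at most $1/2$.

## B Proofs of main results

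### B.1 Proof of Theorem 1

The map $\rho(\cdot,S)$ is $1$-Lipschitz, so $|v(\pi;\mathbf P)-v(\pi;\widehat{\mathbf P})|\le\max_{a,i}\|\widehat{\mathbf P}(a,i)-\mathbf P(a,i)\|$ for every $\pi$. As in [BPB+20, Theorem 1], it follows that

$$
\Delta_{\mathbf P}(\hat\pi_{\rm plug})\le2\max_{a<i}\|\widehat{\mathbf P}(a,i)-\mathbf P(a,i)\|.
$$

We bound the right-hand side with the following lemma.

**Lemma 1.** *Let $m>0$. Consider at most $d^2$ random vectors $\xi\in[-1,1]^k$, each satisfying*

$$
\mathbb E\exp\Big(\frac m8\sum_{j\in J}\xi_j^2\Big)\le3^{|J|}\quad\text{for all }J\subseteq[k]. \tag{12}
$$

*Then $\max_\xi\|\xi\|\le7\{\alpha(m)+\beta(\log(d/\delta)/m)\}$ with probability at least $1-\delta$, and $\mathbb E\max_\xi\|\xi\|\le C\psi(m)$.*

It remains to check (12) for $\xi=\widehat{\mathbf P}(a,i)-\mathbf P(a,i)$. Let $N_j$ count the samples in cell $(a,i,j)$. Given the counts, the $\xi_j$ are independent.

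If $N_j\ge m/2$, Hoeffding's lemma and (7) with $\sigma^2=1/(2m)$ bound the conditional mean of $e^{m\xi_j^2/8}$ by $2$. Otherwise we use the bound $e^{m/8}$. For $J'\subseteq[k]$, the sum $\sum_{j\in J'}N_j$ is binomial with mean $m|J'|$. Chernoff's inequality thus gives $\mathbb P(N_j<m/2\text{ for all }j\in J')\le e^{-m|J'|/8}$. Expanding the product, the left side of (12) is at most

$$
\mathbb E\prod_{j\in J}\big(2+e^{m/8}\,\mathbb I[N_j<m/2]\big)\le\sum_{J'\subseteq J}2^{|J|-|J'|}=3^{|J|}.\qquad\blacksquare
$$

#### B.1.1 Proof of Lemma 1

Put $L=\log(d/\delta)$. For each $\xi$ and each $J$ of size $s$, apply Markov's inequality to (12) at level $(6ek/s)^se^{2L}$. The total failure probability is at most $d^2e^{-2L}\sum_s2^{-s}\le\delta$. On the complementary event,

$$
\frac m8\sum_{j\le s}|\xi|_{(j)}^2\le3s\log(ek/s)+2L\qquad\text{for all }\xi\text{ and }s.
$$

Let $r$ be the largest $s\in[k]$ with $s\log(ek/s)\le L$, or $0$ if there is none. The $r$ largest coordinates have squared Euclidean norm at most $40L/m$. By (6), they contribute at most $7\beta(L/m)$ to $\|\xi\|$.

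For $s>r$, the display gives $|\xi|_{(s)}^2\le40\log(ek/s)/m$. Hence $|\xi|_{(s)}\le7\tau_s(m)$, and these coordinates contribute at most $7\alpha(m)$.

Finally, (6) gives $\beta(L/m)\le\sqrt{1+\log_2(1/\delta)}\,\beta((\log d)/m)$. Integrating over $\delta$ bounds the expectation. ∎

### B.2 Proof of Theorem 2

We first reduce learning to testing for sets $S_{\mathcal F}$ of the form (3). Fix disjoint sets $F_r^0\in\mathcal F$ and amplitudes $\epsilon_r\in(0,\frac14]$, where $r$ runs over a finite nonempty index set. Put $D=\|\sum_r\epsilon_r\mathbf 1_{F_r^0}\|$. Call a vector $\theta\in[-\frac14,\frac14]^k$

- *safe* if $f(\theta)=0$ and, for each $r$, its average over $F_r^0$ is at least $\epsilon_r/2$;
- *unsafe* if $\theta_-=\sum_r\epsilon_r\mathbf 1_{F_r}$ for some disjoint sets $F_r\in\mathcal F$ with $|F_r|=|F_r^0|$.

**Lemma 2.** *Consider two priors on star tensors. Under prior $0$, every $\theta_i$ is safe. Under prior $1$, one $\theta_a$ is unsafe with $\|\theta_a\|\le D'$, and the others are safe. Then, in either sampling model,*

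$$
\sup_{\mathbf P}\mathbb E\,\Delta_{\mathbf P}(\hat\pi)\ge\frac{D^2}{8D'}\big(1-\mathrm{TV}(Q_0,Q_1)\big).
$$

**Proof of part (b).** Let $R=(d-1)k$ and $\epsilon=\frac15\min\{1,\sqrt{\log(1+R)/m}\}$. Use the single set $F^0=\{1\}$ with amplitude $\epsilon$. Under prior $0$, set $\theta_i=\epsilon\mathbf 1$ for all $i$. Under prior $1$, flip one of these $R$ margins uniformly at random.

Condition (11) holds and $D=D'=\epsilon$, so Lemma 2 gives risk at least $\epsilon/16$. The claim follows from $1/m\ge d^2k/(4n)$ and $1+R\ge\sqrt{dk}$.

**Proof of part (a).** Let $\mathrm{ag}(x,y)$ be the number of positions in which two words agree. We need the following codes.

**Lemma 3.** *Let $b\ge256$ be a power of two, let $t\ge1$ be an integer, and put $s=16t$. There are sets $\mathcal C^0,\mathcal C^1\subseteq\mathbb F_b^s$ such that:*

*(i) any $t$ coordinates of a uniform element of either set are independent and uniform;*

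*(ii) $\mathrm{ag}(x,y)\le s/4$ for all $x\in\mathcal C^0$ and $y\in\mathcal C^1$.*

*Step 1: The target set.* Put $b_r=256^{2^r}$, so that $b_{r+1}=b_r^2$, and let $\mathcal R=\{r\ge0:b_r^2\le k\}$. For $r\in\mathcal R$, set

$$
t_r=\lfloor k/b_r^2\rfloor,\qquad s_r=16t_r\ge8k/b_r^2,
$$

and take $\mathcal C_r^0,\mathcal C_r^1$ from Lemma 3. Reserve disjoint blocks of criteria $B_r\subseteq[k]$, with $B_r$ identified with $[s_r]\times\mathbb F_{b_r}$. Since $|B_r|\le16k/b_r$,

$$
\sum_{r'\ge r}|B_{r'}|\le32k/b_r. \tag{13}
$$

The blocks therefore fit, and the set $J_0$ of remaining criteria has size at least $k/2$.

For a word $y\in\mathbb F_{b_r}^{s_r}$, let $F_r(y)=\{(\ell,y_\ell):\ell\in[s_r]\}\subseteq B_r$. Let $\mathcal F$ consist of the singletons in $J_0$ and all sets $F_r(y)$ with $r\in\mathcal R$ and $y\in\mathcal C_r^1$. Define $S^\star=S_{\mathcal F}$.

*Step 2: The term $\beta$.* Take a nonnegative vector attaining $\beta((\log d)/m)$. Keep its $|J_0|$ largest coordinates and move them into $J_0$. By (N3), the resulting vector $x$ has at least half the original norm.

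Choose $w\in W$ supported on $J_0$ with $\langle w,x\rangle=\|x\|$. Then $h(w)=\frac12\|w\|_1$, so $w$ attains the maximum, which is zero, in (2) at $\frac12\mathbf 1$. Proposition 1, proved independently in Appendix B.4, gives risk at least $\frac1{40}\beta((\log d)/m)$.

If $k<2^{16}$, then $\alpha(m)\le k\|\mathbf 1_{\{1\}}\|\tau_1(m)\le C\beta((\log d)/m)$, and we are done. Assume from now on that $k\ge2^{16}$, so that $0\in\mathcal R$. It remains to prove a lower bound of $c\,\alpha(m)$.

*Step 3: The priors.* Let $\epsilon_r=\frac1{27}\min\{1,\sqrt{(\log b_r)/m}\}$. Let $F_r^0=F_r(y_r)$ for an arbitrary $y_r\in\mathcal C_r^1$. For a tuple of words $X=(X_r)_{r\in\mathcal R}$, define

$$
\theta(X)=\sum_{r\in\mathcal R}\epsilon_r\big(\mathbf 1_{B_r}-2\cdot\mathbf 1_{F_r(X_r)}\big).
$$

This vector vanishes on $J_0$, and its average over $F_r(y)$ is $\epsilon_r(1-2\,\mathrm{ag}(X_r,y)/s_r)$. By property (ii), it is safe when $X_r\in\mathcal C_r^0$ for all $r$. It is unsafe when $X_r\in\mathcal C_r^1$ for all $r$.

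Under prior $\nu\in\{0,1\}$, draw the $X_r$ independently and uniformly from $\mathcal C_r^\nu$, and set $\theta_2=\theta(X)$. Under both priors, let $\theta_3,\dots,\theta_d$ equal one fixed safe vector.

*Step 4: Comparing $D$ and $D'$ with $\alpha(m)$.* For $j\le s_0$, let $r$ be the largest index in $\mathcal R$ with $s_r\ge j$. If $r+1\in\mathcal R$, then $j>s_{r+1}\ge k/b_r^4$. Otherwise $k<b_r^4$. In both cases $\log(ek/j)\le5\log b_r$.

The $j$-th largest coordinate of the vector defining $D$ is therefore at least $\epsilon_r\ge\tau_j(m)/61$. Since $k/s_0\le2^{13}$, properties (N1) and (N3) give $D\ge c\,\alpha(m)$.

Next, list the blocks in decreasing order of $r$. By (13), a coordinate of $B_r$ occupies a position $j\le32k/b_r$. At that position $\log(ek/j)\ge\frac12\log b_r$, so $\epsilon_r\le\tau_j(m)$. Hence $\|\theta(X)\|\le\alpha(m)$, and we may take $D'=\alpha(m)$.

*Step 5: Bounding the total variation distance.* Pass from prior $0$ to prior $1$ by changing the law of one $X_r$ at a time. Condition on the other words and drop the index $r$. As reference, use the tensor in which $\theta_2$ equals $\epsilon$ on the whole block $B$.

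Let $L_x$ be the likelihood ratio for the word $x$. By (10),

$$
\mathbb E[L_xL_y]=g(\mathrm{ag}(x,y)),\qquad g(z)=(1+z\chi/N)^n,\qquad\chi\le22\epsilon^2.
$$

Every power of $z$ is a nonnegative combination of the polynomials $\binom zp$. Thus $g(z)=\sum_pg_p\binom zp$ with $g_p\ge0$.

Let $Y,Y'$ be independent, each uniform on one of $\mathcal C^0,\mathcal C^1$. Then

$$
\mathbb E\binom{\mathrm{ag}(Y,Y')}p=\sum_{I\subseteq[s],\,|I|=p}\mathbb P(Y_I=Y'_I).
$$

By property (i), this equals $\binom spb^{-p}$ for $p\le t$, whichever sets are used. For $p>t$ it lies between $0$ and $\binom spb^{-t}$.

Let $\bar L_\nu$ be the average of $L_x$ over $\mathcal C^\nu$. When we expand $\mathbb E(\bar L_0-\bar L_1)^2$, the terms with $p\le t$ cancel. Therefore

$$
\mathbb E(\bar L_0-\bar L_1)^2\le2b^{-t}g(s)\le2b^{-t}e^{352\,mt\epsilon^2}\le2b^{-t/2}.
$$

By Cauchy–Schwarz, changing the law of $X_r$ costs at most $b_r^{-1/4}$ in total variation. Hence $\mathrm{TV}(Q_0,Q_1)\le\sum_rb_r^{-1/4}<1/2$. Lemma 2 and Step 4 now give risk at least $c\,\alpha(m)$. ∎

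#### B.2.1 Proof of Lemma 2

Suppose $z$ has average at most $-\lambda_r\le0$ on each of some disjoint sets $F_r\in\mathcal F$. Then

$$
\Big\|\sum_r\lambda_r\mathbf 1_{F_r}\Big\|\le f(z)\le\|z_-\|. \tag{14}
$$

Indeed, any correction that moves $\frac12\mathbf 1+z$ into $S_{\mathcal F}$ has average at least $\lambda_r$ on $F_r$. The lower bound then follows from (N1) and (N2). The upper bound holds for all $z\in[-\frac12,\frac12]^k$, because $S_0\subseteq S_{\mathcal F}$.

Under prior $0$, the distribution $\mathbf e_1$ has value zero. By (8) and (14), opponent $1$ forces

$$
\Delta_{\mathbf P}(\pi)\ge\ell_0(\pi):=(1-\pi_1)D/2.
$$

Under prior $1$, opponent $a$ forces $v(\pi;\mathbf P)\ge\pi_1D$. Put $\lambda=D/(2D')\le1/2$, and consider the distribution $(1-\lambda)\mathbf e_1+\lambda\mathbf e_a$. Its distance from the target is at most $(1-\lambda)D$ against $a$. It is at most $\lambda D'=D/2\le(1-\lambda)D$ against $1$. It is zero against the other objects, by convexity. Thus

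$$
\Delta_{\mathbf P}(\pi)\ge\ell_1(\pi):=D\big(\lambda-(1-\pi_1)\big)_+.
$$

Since $\ell_0+\ell_1\ge\lambda D/2$, the claim follows from (9). ∎

#### B.2.2 Proof of Lemma 3

This is a Gilbert–Varshamov argument. Let $\mathcal C^0$ be the row space of a uniformly random $2t\times s$ matrix over $\mathbb F_b$. Let $\mathcal C^1=\mathcal C^0+z$ for an independent uniform word $z$.

Property (i) holds if every $t$ columns are linearly independent. This fails with probability at most $\binom stb^tb^{-2t}\le(16e/b)^t$.

Property (ii) holds unless $z$ agrees with some word of $\mathcal C^0$ in at least $4t$ positions. This has probability at most $b^{2t}\binom s{4t}b^{-4t}\le((4e)^4/b^2)^t$.

For $b\ge256$, each bound is less than $1/4$. ∎

### B.3 Proof of Corollary 1

We first show that $\alpha(m)\asymp k^{1/q}\min\{1,\sqrt{\bar q/m}\}$. Clearly $\alpha(m)\le k^{1/q}\tau_1(m)$. For $q<\infty$, the inequality $\log y\le qy^{1/q}$ gives

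$$
\sum_j\log^{q/2}(ek/j)\le q^{q/2}\sum_j\sqrt{ek/j}\le4kq^{q/2}.
$$

So $\alpha(m)\le4k^{1/q}\sqrt{q/m}$ as well. For the lower bound, use $\alpha(m)\ge j^{1/q}\tau_j(m)$ with $j=\lceil ke^{1-\bar q}\rceil$. This choice satisfies $j^{1/q}\ge k^{1/q}/e$ and $\log(ek/j)\ge\bar q-\log2\ge\bar q/4$.

Now let $u>0$. For $q\le2$, Hölder's inequality gives $\beta(u)=k^{1/q}\min\{1,\sqrt{u/k}\}$, attained by a constant vector.

For $q\ge2$, we have $\beta(u)\le\min\{u^{1/2},u^{1/q},k^{1/q}\}$. This is attained by $\sqrt u\,\mathbf 1_{\{1\}}$ if $u\le1$. Otherwise it is attained within a factor of two by the indicator of $\lfloor\min(u,k)\rfloor$ coordinates.

Theorem 2(a) and $1/m\asymp d^2k/n$ complete the proof. ∎

### B.4 Proof of Proposition 1

Let $x$ be feasible for the maximum, and put $\theta=x/5$. Under prior $0$, set $\theta_i=\theta$ for all $i\ge2$. Under prior $1$, replace $\theta_a$ by $-\theta$ for a uniform $a\in\{2,\dots,d\}$. Condition (11) holds with $R=d-1$, so $\mathrm{TV}(Q_0,Q_1)\le1/2$.

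All margins of $\mathbf e_1$ under prior $0$, and of $\mathbf e_a$ under prior $1$, are nonnegative. By (2), $f$ is nonincreasing, so the optimal value is at most $f(0)$ in both cases. Formula (2) also gives $f(z)\ge f(0)-\langle w,z\rangle$.

By (8), the error is then at least $(1-\pi_1)\langle w,\theta\rangle$ under prior $0$, and at least $\pi_1\langle w,\theta\rangle$ under prior $1$. Bound (9) gives risk at least $\langle w,\theta\rangle/4=\langle w,x\rangle/20$. ∎

## C Proofs for actively chosen comparisons

Put $K=\|\mathbf 1\|$. Every error is at most $K$, and $0\le h(w)\le\|w\|_1\le K$ for $w\in W$.

### C.1 Proof of Theorem 3

Let $M=\lfloor\bar m/3\rfloor$. If $M=0$, then $\alpha(\bar m)\ge K/\sqrt3$ and there is nothing to prove. Otherwise $M\ge\bar m/6$, and by (6) it suffices to achieve risk $C\psi(M)$.

**Lemma 4.** *There is a rule that chooses $w_r\in W$ from $y_1,\dots,y_{r-1}$ and guarantees, for all $y_1,\dots,y_M\in[0,1]^k$ and $w\in W$,*

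$$
\frac1M\sum_{r=1}^M\{h(w)-\langle w,y_r\rangle\}\le\frac1M\sum_{r=1}^M\{h(w_r)-\langle w_r,y_r\rangle\}+6\alpha(M).
$$

**The procedure.** Run $M$ epochs of $k$ rounds each, for a total of $T=kM$ rounds. Each opponent $i$ has its own copy of the rule in Lemma 4, which supplies a weight vector $w_{r,i}$ for epoch $r$. For a round $t$ in epoch $r$, define

$$
\Phi_t(a,i)=h(w_{r,i})-\langle w_{r,i},\mathbf P(a,i)\rangle,
$$

and extend $\Phi_t$ bilinearly to distributions.

To *probe* $(a,i)$, draw $j$ with probability proportional to the $j$-th coordinate of $w_{r,i}$. Compare $a$ with $i$ along $j$, obtain $y\in\{0,1\}$, and return $h(w_{r,i})-\|w_{r,i}\|_1y$. Return $0$ if $w_{r,i}=0$. Comparisons of an object with itself are simulated by a fair coin. A probe lies in $[-K,K]$ and has mean $\Phi_t(a,i)$.

Start from uniform distributions $\pi_1,\mu_1\in\Delta_d$ and proceed as follows.

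1. In round $t$, draw $a_t\sim\pi_t$ and $i_t\sim\mu_t$. For each $a$, let $\hat\ell_t(a)$ be a probe of $(a,i_t)$. For each $i$, let $\hat g_t(i)$ be a probe of $(a_t,i)$.
2. Update $\pi_t$ with losses $\hat\ell_t$ and $\mu_t$ with gains $\hat g_t$, by exponential weights with step size $K^{-1}\sqrt{2\log(d)/T}$.
3. At the end of epoch $r$, let $\bar\pi_r$ be the average of its $k$ distributions $\pi_t$. Independently for each $(i,j)$, draw $a\sim\bar\pi_r$ and compare $a$ with $i$ along $j$. Give the resulting vector $y_{r,i}\in\{0,1\}^k$ to the rule of opponent $i$.

The output is $\hat\pi=\frac1T\sum_t\pi_t$. The procedure uses at most $3dkM\le n$ queries.

**Error decomposition.** Define

$$
\zeta_{r,i}=y_{r,i}-\mathbf P(\bar\pi_r,i),\qquad\xi_i=\frac1M\sum_r\zeta_{r,i},\qquad Z_i=-\frac1M\sum_r\langle w_{r,i},\zeta_{r,i}\rangle.
$$

For any $w\in W$, Lemma 4 gives

$$
\begin{aligned}
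h(w)-\langle w,\mathbf P(\hat\pi,i)\rangle&=\frac1M\sum_r\{h(w)-\langle w,y_{r,i}\rangle\}+\langle w,\xi_i\rangle\\
&\le\frac1T\sum_t\Phi_t(\pi_t,i)+\|\xi_i\|+Z_i+6\alpha(M).
\end{aligned}
$$

By (2), the maximum of the left side over $(i,w)$ is $v(\hat\pi;\mathbf P)$. We bound the expected maximum over $i$ of each random term. Put $u=(\log d)/M$.

**The game term.** Each exponential weights algorithm has regret at most $K\sqrt{2T\log d}$ on every sequence of vectors in $[-K,K]^d$ [CBL06, Theorem 2.2]. Given the past, $\hat g_t(i)$ has mean $\Phi_t(\pi_t,i)$. Hoeffding's lemma and the sub-Gaussian maximal inequality therefore give

$$
\mathbb E\max_i\sum_t\{\Phi_t(\pi_t,i)-\hat g_t(i)\}\le K\sqrt{2T\log d}.
$$

Both $\langle\mu_t,\hat g_t\rangle$ and $\langle\pi_t,\hat\ell_t\rangle$ have conditional mean $\Phi_t(\pi_t,\mu_t)$. Also, $\langle\pi^*,\hat\ell_t\rangle$ has conditional mean $\Phi_t(\pi^*,\mu_t)\le v(\pi^*;\mathbf P)$. Adding the two regret bounds to the last display yields

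$$
\mathbb E\max_i\frac1T\sum_t\Phi_t(\pi_t,i)\le v(\pi^*;\mathbf P)+3K\sqrt{2u/k}.
$$

**The term $\|\xi_i\|$.** Given everything before step 3 of epoch $r$, the coordinates of $\zeta_{r,i}$ are independent centered Bernoulli variables. Every subvector of $\xi_i$ thus satisfies (7) with $\sigma^2=1/(4M)$. This gives (12) with $m=M$, so Lemma 1 yields $\mathbb E\max_i\|\xi_i\|\le C\psi(M)$.

**The term $Z_i$.** A centered variable $\zeta\in[-1,1]$ satisfies

$$
\log\mathbb Ee^{y\zeta}\le\log\cosh y\le\max_{|x|\le1}(xy-x^2/2).
$$

The second inequality holds because $\tanh y\le\min(y,1)$ for $y\ge0$.

Take $\lambda=u/\beta(u)$. By (6), $\lambda\|x\|\le\max\{u,\sqrt u\,\|x\|_2\}$ whenever $\|x\|_\infty\le1$. Summing over coordinates, and conditioning as above,

$$
\log\mathbb E\big[e^{-\lambda\langle w_{r,i},\zeta_{r,i}\rangle}\mid\text{past}\big]\le\max_{\|x\|_\infty\le1}\{\lambda\|x\|-\|x\|_2^2/2\}\le u.
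$$

Hence $\mathbb E\max_iZ_i\le(\log d+Mu)/(\lambda M)=2\beta(u)$.

If $u\le k$, then $K\sqrt{u/k}\le\beta(u)$, and the three bounds give risk at most $C\psi(M)$. If $u>k$, then $\beta(u)=K$ already bounds the error. ∎

#### C.1.1 Proof of Lemma 4

Let $z_r\in S$ attain $h(w_r)$, and put $g_r=z_r-y_r\in[-1,1]^k$. Then $h(w)-\langle w,y_r\rangle\le\langle w,g_r\rangle$, with equality at $w=w_r$. It therefore suffices to bound the regret for linear gains $g_r\in[-1,1]^k$.

We use the sequential Rademacher bound of Rakhlin, Sridharan and Tewari [RST15]. It states that the minimax regret of this $M$-round game is at most

$$
2\sup\ \mathbb E\max_{w\in W}\Big\langle w,\sum_r\sigma_rg_r\Big\rangle.
$$

Here the $\sigma_r$ are independent uniform signs, and the supremum is over maps $g_r=g_r(\sigma_1,\dots,\sigma_{r-1})\in[-1,1]^k$. Since the gains are linear and $W$ is convex, a randomized rule can be replaced by its mean.

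Let $X=\frac1M\sum_r\sigma_rg_r\in[-1,1]^k$ and $Y=\frac1k\sum_je^{MX_j^2/4}\ge1$. Applying (7) to each coordinate with $\sigma^2=1/M$ gives $\mathbb EY\le\sqrt2$. Moreover,

$$
M|X|_{(j)}^2\le4\log(kY/j)\le4Y\log(ek/j).
$$

Thus $|X|_{(j)}\le2\sqrt Y\,\tau_j(M)$, and $\mathbb E\|X\|\le2^{5/4}\alpha(M)$. The minimax regret is therefore strictly less than $6M\alpha(M)$. ∎

### C.2 Proof of Theorem 4

#### C.2.1 Proof of part (a)

For $S^\star$, let $J_0$ be as in Appendix B.2. For $S_0$, let $J_0=[k]$. In both cases $|J_0|\ge k/2$, so some $s\le|J_0|$ satisfies $\|\mathbf 1_{[s]}\|/\sqrt s\ge\Gamma/2$. Choose $p=\lfloor|J_0|/s\rfloor\ge k/(4s)$ disjoint *bundles* of $s$ criteria inside $J_0$. It suffices to prove risk at least $c\,\epsilon\|\mathbf 1_{[s]}\|$ for some

$$
\epsilon\ge c\sqrt{\frac{\log\min\{d,\bar m\}}{s\bar m}}. \tag{15}
$$

Fix a procedure, and put $H_0=2^{34}$.

**Case 1: $d<2H_0$.** Let $\epsilon=\frac1{16}(ds\bar m)^{-1/2}$, which satisfies (15). Run the procedure on the star tensor with $\theta_2=0$ and $\theta_i=\epsilon\mathbf 1$ for $i\ge3$. On the pair $\{1,2\}$, some bundle $J$ receives at most $n/p\le4ds\bar m$ queries in expectation.

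Consider the two alternatives $\theta_2=\pm\epsilon\mathbf 1_J$. By the chain rule, the KL divergence from the original transcript law to either alternative is at most $6\epsilon^2n/p\le1/8$. By Pinsker's inequality, the two alternatives are within $1/2$ of each other in total variation.

Their optimal values are zero, attained by $\mathbf e_1$ and $\mathbf e_2$ respectively. By (8) and (14), their errors are at least $(1-\pi_1)\epsilon\|\mathbf 1_J\|$ and $\pi_1\epsilon\|\mathbf 1_J\|$. Now apply (9).

**Case 2: $d\ge2H_0$.** Let $H=\max\{H_0,\lfloor\min(d/2,\bar m^{1/3})\rfloor\}$. Call objects $1,\dots,H$ *candidates*. Partition the other objects into groups $G_1,\dots,G_H$, each of size at least $\lfloor d/H\rfloor-1\ge d/(3H)$. Designate exactly $\lfloor d/H\rfloor-1$ objects in each group.

A *site* is a pair consisting of a designated object and a bundle. The set $\Omega$ of sites has size at least $dk/(12s)$. Put

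$$
\epsilon=\min\Big\{\frac1H,\sqrt{\frac{|\Omega|\log H}{48n}}\Big\}.
$$

This satisfies (15), because $\log H\ge c\log\min\{d,\bar m\}$ and $1/H\ge c\,\bar m^{-1/3}$.

Mark each site independently with probability $\lambda=H/(128|\Omega|)$. For a candidate $a$, a non-candidate $i$, and a criterion $j$ in a bundle $J$, set

$$
\mathbf A(a,i)_j=\frac{\epsilon H}8\,\mathbb I[i\in G_a]-\epsilon\,\mathbb I[(i,J)\text{ is a marked site}].
$$

All other margins, apart from those fixed by antisymmetry, are zero. Every margin lies in $[-\frac18,\frac18]$.

*A good solution locates every mark.* Suppose there are at most $H/16$ marks. By Markov's inequality, this has probability at least $7/8$. The uniform distribution on the candidates whose groups contain a mark gives each of them mass at least $16/H$. All its margins are nonnegative, so the optimal value is zero. If there are no marks, any candidate has value zero.

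Now suppose $\Delta_{\mathbf P}(\pi)<\epsilon\|\mathbf 1_{[s]}\|/32$. Margins are constant on bundles, so by (14) every margin of $\pi$ exceeds $-\epsilon/32$.

Let $\nu=\max_a\pi(G_a)$. Against a candidate attaining this maximum, the margin of $\pi$ on any bundle is at most $-\epsilon H\nu/8+\epsilon H\nu/16$. Hence $H\nu<1/2$, and the candidates carry more than half of the mass.

If $G_a$ contains a marked site, the margin of $\pi$ at that site is at most $\epsilon H\pi_a/8-\epsilon/2$. This forces $\pi_a>2/H$. Call a group $G_a$ *listed* if $\pi_a>2/H$. Any distribution lists fewer than $H/2$ groups, and we have shown that a good one lists every group containing a mark.

*The procedure misses a mark.* A query *belongs to* the site $\omega=(i,J)$ if it compares $i$ with a candidate along a criterion in $J$. Let $N_\omega$ count these queries. Let $L_\omega$ be the likelihood ratio of their answers, marked against unmarked. The likelihood factorizes over sites. Given the transcript and the procedure's internal randomness, the marks are therefore independent, with odds $\lambda L_\omega/(1-\lambda)$.

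Now condition on the marks. Each query belonging to $\omega$ multiplies $L_\omega^{-1}$ by a factor whose conditional mean is $1$ if $\omega$ is marked, and at most $1+6\epsilon^2$ otherwise. Hence $\mathbb E[L_\omega^{-1}e^{-6\epsilon^2N_\omega}]\le1$. With probability at least $7/8$, the transcript thus satisfies

$$
\sum_{\omega\in\Omega}L_\omega^{-1}e^{-6\epsilon^2N_\omega}\le8|\Omega|. \tag{16}
$$

Let $U$ be the set of sites that lie in groups not listed by $\hat\pi$ and have $N_\omega\le4n/|\Omega|$. At least half of the sites lie in unlisted groups, and at most a quarter exceed this query count. So $|U|\ge|\Omega|/4$.

On $U$ we have $e^{6\epsilon^2N_\omega}\le\sqrt H$. By (16) and Cauchy–Schwarz,

$$
\sum_{\omega\in U}L_\omega\ge\frac{|U|^2}{8|\Omega|\sqrt H}\ge\frac{|\Omega|}{128\sqrt H}.
$$

On the event (16), the posterior probability that $U$ contains no mark is therefore at most

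$$
\prod_{\omega\in U}(1+\lambda L_\omega)^{-1}\le\Big(\lambda\sum_{\omega\in U}L_\omega\Big)^{-1}\le\frac{128^2}{\sqrt H}\le\frac18.
$$

Altogether, with probability at least $5/8$ there are at most $H/16$ marks and one of them is in an unlisted group. On that event the error is at least $\epsilon\|\mathbf 1_{[s]}\|/32$. ∎

#### C.2.2 Proof of part (b)

If $k<2^{16}$, the claim follows from part (a), since $\Gamma\ge K/\sqrt k$.

Otherwise, use only the block $r=0$ of Appendix B.2, and drop its index. Thus $b=256$, $t=\lfloor k/2^{16}\rfloor$ and $s=16t$. Let $\epsilon=c_0/\sqrt{\bar m}$ for a small universal constant $c_0\le1/4$, and put $\theta(x)=\epsilon(\mathbf 1_B-2\cdot\mathbf 1_{F(x)})$.

Under prior $0$, let $\theta_i=\theta(X^i)$ for independent uniform words $X^i\in\mathcal C^0$. Fix a procedure. Under this prior, some pair $\{1,a\}$ receives at most $n/(d-1)$ queries in expectation. Prior $1$ is the same, except that $X=X^a$ is uniform on $\mathcal C^1$. Lemma 2 applies with $D\ge2^{-13}\epsilon K$ and $D'=\epsilon K$. It remains to prove that $\mathrm{TV}(Q_0,Q_1)\le1/2$.

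For the pair $\{1,a\}$, the symbol $X_\ell$ affects only the $b$ criteria in $\{\ell\}\times\mathbb F_b$. Put $\kappa=\lfloor4n/((d-1)t)\rfloor\le C\bar m$. Consider a table holding $\kappa$ answers for each of these $b$ cells. Let $R_y$ be its law when $X_\ell=y$, and let $R_{\rm ref}$ be its law when all $b$ margins equal $\epsilon$. Summing over tables $o$ and using Pinsker's inequality,

$$
1-\sum_o\min_yR_y(o)\le\sum_y\mathrm{TV}(R_y,R_{\rm ref})\le b\sqrt{11\kappa\epsilon^2}\le\frac1{64},
$$

provided $c_0$ is small enough. We may therefore write $R_y=\frac{63}{64}R+\frac1{64}R'_y$ for probability laws $R$ and $R_y'$, where $R$ does not depend on $y$.

We now simulate the transcript while looking up few symbols of $X$. Independently for each $\ell$, draw its table from $R$ with probability $63/64$. Otherwise look up $X_\ell$ and draw the table from $R'_{X_\ell}$. Run the procedure, answering queries to these cells from the tables. If such a cell is queried more than $\kappa$ times, look up its symbol and generate fresh answers. No other query depends on $X$. Under either prior, this produces a transcript with the correct law.

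Under prior $0$, the expected number of distinct symbols looked up is at most

$$
\frac s{64}+\frac n{(d-1)(\kappa+1)}\le\frac t2.
$$

More than $t$ symbols are thus needed with probability at most $1/2$. By Lemma 3(i), the first $t$ distinct symbols looked up are independent and uniform under both priors, even though their positions are chosen adaptively. The two simulations can therefore be coupled to agree unless more than $t$ symbols are needed. Hence $\mathrm{TV}(Q_0,Q_1)\le1/2$. ∎
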